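# Stateless proximal algorithms for convex problems with both decision and constraint coupling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study convex multi-agent problems that have a shared decision variable, a shared resource constraint, and a primal-dual solution. The agents are stateless: in each round they solve local proximal problems specified by a common signal, and only the exact averages of the solutions affect later rounds. If the local problems of a round do not depend on one another, we prove that deterministic methods need $\Theta(\varepsilon^{-2})$ rounds for accuracy $\varepsilon$ in high dimension, even on linear programs. The plain proximal scheme with a small penalty is therefore optimal in this class. We then propose an algorithm in which each agent solves at most $2m$ local problems per round, in $m$ successive stages. For fixed $m$ it needs $O(\varepsilon^{-1-1/m}\log(1/\varepsilon))$ rounds, and the whole system retains $O(m)$ vectors between rounds, regardless of the number of agents. Constant memory thus suffices for any exponent above the optimal value one.**

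***Index Terms*—Optimization algorithms, multi-agent systems, proximal methods, oracle complexity**

## I. Introduction

We consider $N$ agents that minimize the average of their private convex costs. In a *Decision-Coupled Problem* (DCP) they must agree on a common variable. In a *Constraint-Coupled Problem* (CCP) their individual decisions must meet a resource constraint. We allow both couplings at once, as happens when a fleet of vehicles must size a shared facility and also schedule its use.

The proximal algorithm of Margellos *et al.* [1] for DCPs and its dual counterpart for CCPs, due to Falsone and Prandini [2], iterate only on estimates of the common variable or of the resource price. Like the classical splitting of [3], they need a vanishing step-size, which [2] identifies as the cause of their slow convergence.

Faster methods usually give each agent a private multiplier or tracking variable. Examples are the method of partial inverses [4], ADMM with its $O(1/\varepsilon)$ iteration bound [5], Tracking-ADMM [6], and the algorithms for time-varying networks in [7], [8]. The system must then maintain a number of vectors proportional to $N$. This is a drawback when agents are numerous or cannot keep a state [9]. For monotone inclusions, Ryu [10] and Malitsky and Tam [11] proved that a time-invariant splitting with one evaluation of each resolvent per iteration must store at least $N-1$ vectors.

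This raises the question of whether a fast rate requires private state. With a single type of coupling it does not. Smoothing and acceleration give about $1/\varepsilon$ rounds for CCPs with compact local sets [12], [13] and for Lipschitz DCPs [14]. Iterates can also be stored implicitly for some structured linear programs [15]. With both couplings, however, the common variables solve a saddle-point problem. We are not aware of a stateless method that improves on $\varepsilon^{-2}$ for general nonsmooth problems of this kind.

We prove two results, summarized in Table I.

1. If the agents only respond to common signals, $\varepsilon^{-2}$ is the exact order of the deterministic complexity in high dimension. No penalty schedule, momentum term or recovery procedure improves it.
2. If an agent may feed its own responses into further local problems within a round, the barrier disappears. With $m$ such stages the exponent is at most $1+1/m$, and the memory is independent of both $N$ and $\varepsilon$.

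We count rounds of exact averaging and do not analyze inexact consensus. We do not know whether $1+1/m$ is optimal for $m\ge2$.

TABLE I
ROUNDS FOR ACCURACY $\varepsilon$, UP TO LOGARITHMIC FACTORS.

| | DCP or CCP alone | Both couplings |
|---|---|---|
| Private state | $\varepsilon^{-1}$ [5] | $\varepsilon^{-1}$ [4], [5] |
| Stateless, one stage | $\varepsilon^{-1}$ [12]–[14] | exactly $\varepsilon^{-2}$ (Theorem 1) |
| Stateless, $m$ stages | $\varepsilon^{-1}$ [12]–[14] | at most $\varepsilon^{-1-1/m}$ (Theorem 2) |

Several of our tools are classical. The potential function is related to the excessive gap of [16] and to the error criterion of [17]. The inner solver uses double smoothing [13], the recursion follows the merge-and-rebuild pattern of [18], and the lower bound uses a resisting oracle [19]. The new ingredients are a way to merge and re-encode proximal trajectories with little loss, and an instance on which large proximal steps reveal almost nothing.

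Section II states the problem. Section III presents the model, the algorithm and the theorems. Section IV describes the hard instance, and Section V concludes. The proofs are in the Appendix.

## II. Decision- and Constraint-Coupled Optimization

The agents choose a shared variable $y\in\mathbb R^n$ and local variables $x_i$ to solve

$$
\begin{aligned}
\min_{y,x_1,\dots,x_N}\quad&\frac1N\sum_{i=1}^N f_i(y,x_i)\\
\text{subject to:}\quad&\sum_{i=1}^N A_ix_i=b,\qquad (y,x_i)\in X_i,\quad i=1,\dots,N,
\end{aligned}\tag{$\mathcal P$}
$$

with $b\in\mathbb R^p$. The case $n=0$ is a CCP and the case $p=0$ is a DCP. Agent $i$ enters the problem only through

$$
F_i(y,r)=\inf\{f_i(y,x_i):\ (y,x_i)\in X_i,\ A_ix_i-\tfrac bN=r\}.\tag1
$$

**Assumption 1** (Convexity)**.** *Each $F_i$ is proper, closed and convex.* □

This holds if $f_i$ is real-valued and convex and $X_i$ is nonempty, convex and compact.

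We write $w_i=(y_i,r_i)$ for an argument of $F_i$, and $v_i=(u_i,\mu_i)$ for an argument of its conjugate $F_i^*$. The two components of any other $g\in\mathbb R^{n+p}$ are denoted by $g^y$ and $g^r$. A bar denotes the average over the agents.

Stacked vectors $w=(w_1,\dots,w_N)$ carry the inner product $\langle w,v\rangle=\frac1N\sum_iw_i^\top v_i$. Then $F(w)=\frac1N\sum_iF_i(w_i)$ has conjugate $F^*(v)=\frac1N\sum_iF_i^*(v_i)$. Problem $\mathcal P$ amounts to minimizing $F$ over the subspace

$$
\mathcal W=\{w:\ y_1=\dots=y_N,\ \bar r=0\}.
$$

The orthogonal projections onto $\mathcal W$ and $\mathcal W^\perp$ are

$$
(Pw)_i=(\bar y,\ r_i-\bar r),\qquad (Qw)_i=(y_i-\bar y,\ \bar r).\tag2
$$

**Assumption 2** (Primal-dual solution)**.** *There exist $w^\star\in\mathcal W$ and $v^\star\in\mathcal W^\perp$ with $v^\star\in\partial F(w^\star)$.* □

Set $z^\star=w^\star+v^\star$, and let $D>0$ satisfy $\|z^\star\|\le D$. We call $w$ an *$\varepsilon$-solution* if

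$$
\|Qw\|\le\varepsilon D,\qquad |F(w)-F(w^\star)|\le\varepsilon D^2.\tag3
$$

The first condition bounds both the disagreement and the violation of the resource constraint. For every $w$, Assumption 2 gives

$$
F(w)-F(w^\star)\ge\langle v^\star,Qw\rangle\ge-D\|Qw\|.\tag4
$$

## III. Stateless Proximal Algorithm

We first define the computation model and determine its complexity with one stage. We then construct the algorithm with $m$ stages.

### A. Stateless Computation Framework

Given $g\in\mathbb R^{n+p}$ and penalties $\rho,c>0$, the *response* of agent $i$ is

$$
R_i^{\rho,c}(g)=\operatorname*{argmin}_{(y,r)}\ F_i(y,r)-g^\top(y,r)+\frac\rho2\|y\|^2+\frac c2\|r\|^2.\tag5
$$

This is a local minimization that combines the proximal term of [1] with the quadratic penalty of [2]. Let $S_i^{\rho,c}$ be defined in the same way with $F_i^*$ in place of $F_i$. It costs one response, because the optimality conditions give

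$$
S_i^{\rho,c}(g)=\Lambda^{-1}\big(g-R_i^{1/\rho,1/c}(\Lambda^{-1}g)\big),\qquad\Lambda=\operatorname{diag}(\rho I,cI).\tag6
$$

A *stateless method of depth $m$* proceeds in rounds.

- A coordinator broadcasts a list of local problems $(g,\rho,c)$, divided into at most $m$ stages.
- In the first stage, agent $i$ computes $R_i^{\rho,c}(g)$. In later stages it first adds to $g^y$ and to $g^r$ prescribed linear combinations of the corresponding components of its own responses from earlier stages of the same round.
- The coordinator receives the exact average of each response and chooses the next list by any deterministic rule.

At the end, each agent outputs a linear combination of its own responses. This allows a running average for primal recovery, provided that it is never fed back. The coordinator may be any node able to broadcast and collect averages.

On a complete graph with uniform weights, the algorithms of [1] and [2] have depth one. Their combination for $\mathcal P$ starts from $y_{(0)}=0$, $\lambda_{(0)}=0$ and reads

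$$
(y_i,r_i)=R_i^{1/c,\,c}\big(y_{(k)}/c,\,-\lambda_{(k)}\big),\qquad y_{(k+1)}=\bar y,\qquad\lambda_{(k+1)}=\lambda_{(k)}+c\,\bar r.\tag7
$$

**Theorem 1** (Exact complexity at depth one)**.** *Let $T\ge1$ be an integer.*

*(a) Under Assumptions 1 and 2, the time average of the responses in $T$ rounds of (7), with $c=T^{-1/2}$, is a $3/\sqrt T$-solution.*

*(b) Let $D>0$, let $N$ be even, and let $n=p\ge(2s+5)T$. Consider any stateless method of depth one that uses $T$ rounds and at most $s$ responses per agent per round. There is a linear program satisfying Assumptions 1 and 2, with $\|z^\star\|=D$, on which the output is not an $\varepsilon$-solution for any $\varepsilon<1/(288\sqrt T)$.* □

In part (b) the coordinator has unlimited memory and may know $D$. The number $s$ affects only the dimension, so many independent responses per round do not help. What helps is to chain them.

### B. Proposed Algorithm

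Fix integers $m\ge1$ and $M\ge2$, and set $\nu=m+1$ and $\eta=(3M)^{-m}$.

A *block* is a triple $B=(w,v,\beta)$ with $w\in\operatorname{dom}F$, $v\in\operatorname{dom}F^*$ and *length* $\beta\ge1$. We associate with it the vectors

$$
a=Qw+Pv,\qquad\zeta=Pw+Qv.
$$

Its *defect* at a stacked vector $z$, called the *center*, is

$$
\Delta(B;z)=\beta\big[F(w)+F^*(v)-\langle a,z\rangle\big]+\frac{\beta^2}2\|a\|^2+\frac1{2\nu}\|\zeta-z\|^2.\tag8
$$

A block with small defect plays the role of $\beta$ iterations of ADMM that move the state from $z$ to $z-\beta a$. We need two procedures for producing blocks.

**Start$(z)$** builds a block of length $M$ by a shifted version of (7). For a common vector $\xi$, agent $i$ sets $\omega_i=\xi+(z_i-\bar z)/M$ and computes

$$
w_i=R_i^{M,1/M}(M\omega_i^y,\ \omega_i^r),\qquad v_i=\big(M(\omega_i^y-y_i),\ \omega_i^r-r_i/M\big).\tag9
$$

Beginning with $\xi=\bar z$, the coordinator performs $\lceil M^2\ln(M^4/\eta)\rceil$ updates

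$$
\xi\leftarrow(1-M^{-2})(\bar y,\bar\mu)+M^{-2}\bar z.\tag{10}
$$

The procedure returns $(w,v,M)$, evaluated at the final $\xi$.

Two consecutive blocks can be averaged into a longer one, but the average depends on the history of both. The second procedure removes this dependence.

**Rebuild$(z,\beta,\hat y,\hat\mu)$** replaces a block of length $\beta$, knowing only its means $\hat y=\bar y$ and $\hat\mu=\bar\mu$. Once these are frozen, minimizing the defect splits into a CCP and the dual of a DCP. Each of them can be accelerated without private state.

Let $\alpha=\nu\beta$, $\kappa=\beta-1/\alpha$ and $\chi=\nu\beta^2$. For common vectors $\lambda\in\mathbb R^p$ and $\theta\in\mathbb R^n$, agent $i$ computes

$$
\begin{aligned}
w_i(\lambda)&=R_i^{\beta,1/\alpha}\big((Qz+Pz/\alpha)_i+(\kappa\hat y,\,-\lambda)\big),\\
v_i(\theta)&=S_i^{1/\alpha,\beta}\big((Pz+Qz/\alpha)_i+(-\theta,\,\kappa\hat\mu)\big).
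\end{aligned}\tag{11}
$$

Write $\pi=(\lambda,\theta)$ and $G(\pi)=(\bar r(\lambda),\bar u(\theta))-\pi/\kappa$. From $\pi_0=\tilde\pi_0=0$, the coordinator performs $K=\lceil\sqrt\chi\ln(6\chi^2/\eta)\rceil$ accelerated gradient steps

$$
\pi_{k+1}=\tilde\pi_k+\frac\kappa\chi G(\tilde\pi_k),\qquad
\tilde\pi_{k+1}=\pi_{k+1}+\frac{\sqrt\chi-1}{\sqrt\chi+1}(\pi_{k+1}-\pi_k).\tag{12}
$$

The procedure returns $(w(\lambda),v(\theta),\beta)$, evaluated at $\pi_K$.

Algorithm 1 combines the two procedures. A call at level $\ell$ returns a block of length

$$
\beta_\ell=M\big(1+(M-1)(1-1/\nu)\big)^{\ell-1}.
$$

---

**Algorithm 1** Solve$(\ell,z)$

1. If $\ell=1$, return Start$(z)$.
2. $(w,v,\beta)\leftarrow$ Solve$(\ell-1,z)$.
3. Repeat $M-1$ times:
   - $\tau\leftarrow\beta-\beta_{\ell-1}/\nu$
   - $(w',v',\beta_{\ell-1})\leftarrow$ Solve$\big(\ell-1,\ z-\tau(Qw+Pv)\big)$
   - $\beta\leftarrow\tau+\beta_{\ell-1}$
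   - $(\hat y,\hat\mu)\leftarrow\big(\tau(\bar y,\bar\mu)+\beta_{\ell-1}(\bar y',\bar\mu')\big)/\beta$
   - $(w,v,\beta)\leftarrow$ Rebuild$(z,\beta,\hat y,\hat\mu)$
4. Return $(w,v,\beta)$.

---

The stacked vectors in Algorithm 1 are never stored. The coordinator represents a block by a *record*, consisting of the common parameters in (9) or (11) and the means $\bar w$, $\bar v$, $\bar z$. Given $z_i$ and the record, agent $i$ recovers $(w_i,v_i)$ in one stage, and then $z_i-\tau a_i$ by (2). A center is represented by a list of records and step lengths, which each agent replays from $z_i=0$ in every round.

**Theorem 2** (Complexity at depth $m$)**.** *Under Assumptions 1 and 2, Solve$(m,0)$ is a stateless method of depth $m$, with at most two responses per stage. The coordinator stores, and broadcasts in each round, $O(m)$ vectors of $\mathbb R^{n+p}$ and $O(m)$ scalars. After*

$$
O\big(m^{5/2}M^{m+1}\log M\big)
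$$

*rounds the method returns a $7M^{-m}$-solution $w$. These constants are absolute. In particular, for $0<\varepsilon\le1/2$:*

*(a) for fixed $m$, the choice $M=\lceil(7/\varepsilon)^{1/m}\rceil$ gives an $\varepsilon$-solution in $O(\varepsilon^{-1-1/m}\log(1/\varepsilon))$ rounds, with a constant depending only on $m$;*

*(b) the choice $M=2$, $m=\lceil\log_2(7/\varepsilon)\rceil$ gives an $\varepsilon$-solution in $O(\varepsilon^{-1}\log^{5/2}(1/\varepsilon))$ rounds.* □

The parameters do not depend on $D$, $N$ or the costs. The output is a single response to a common signal, so no recovery average is needed. There is no conflict with [10], [11], since the method is not a time-invariant fixed-point iteration.

**Remark 1** (The exponent cannot be below one)**.** *By [14, Thm. 1], a deterministic method needs $\Omega(N/\varepsilon)$ proximal evaluations to minimize within $\varepsilon<1/12$ the average of $N\ge2$ convex $1$-Lipschitz functions on a unit ball of sufficiently high dimension. Such instances have $p=0$ and admit $D=3$, and the mean $\bar y$ of an $\varepsilon$-solution is $12\varepsilon$-suboptimal. With boundedly many responses per round, $\Omega(1/\varepsilon)$ rounds are therefore necessary even with private state.* □

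## IV. Worst-Case Example

The instance for Theorem 1(b) is built on the classical game in which two players name a number and the larger one wins.

Let $H=3T+1$ and $\gamma=\sqrt H/18$. An action is a pair $(j,o)$, with *level* $j\in\{0,\dots,H\}$ and $o\in\{0,1\}$. The value $o=1$ means that the player opts out and collects a bonus. The *rank* of the action is $k=(1-o)j$. Let $\psi$ be the odd function on the integers with

$$
\psi(1)=3,\qquad\psi(2)=2,\qquad\psi(d)=1\quad(d\ge3).
$$

The loss of the first player is

$$
L\big((j,o),(j',o')\big)=\gamma\,\psi(k'-k)-18\gamma\,(o-o').\tag{13}
$$

It is antisymmetric, and we extend it bilinearly to mixed strategies $x,x'$.

Let $t_j(x)$ be the probability that the level is at least $j$, and let $O(x)$ be the probability of opting out. For orthonormal vectors $e_0,\dots,e_H\in\mathbb R^n$ and a sign $\sigma\in\{-1,1\}$, define

$$
\begin{aligned}
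E_\sigma x&=\sum_{j=1}^Ht_j(x)e_j+\sigma O(x)e_0,\\
F_\sigma(y,r)&=\min_{x:\,E_\sigma x=y}\ \max_{x'}\ \big[L(x,x')+r^\top E_\sigma x'\big].
\end{aligned}\tag{14}
$$

Each $F_\sigma$ is the value function of a linear program, and is proper and polyhedral. Half of the agents have $F_i=F_{+1}$ and half have $F_i=F_{-1}$.

The couplings rule out opting out, because the two halves record it with opposite signs. At the solution both players name $H$. In a local problem, however, a weakly penalized player prefers opting out to exploring new levels, and this choice cancels in the average. A strongly penalized player moves only a few levels. A private multiplier along $\sigma e_0$ would offset the bonus, but a common signal cannot supply it.

## V. Conclusions

For convex problems with both couplings, the $\varepsilon^{-2}$ complexity of the plain proximal scheme is optimal in high dimension among deterministic stateless methods of depth one. Private state is nevertheless unnecessary for a fast rate. A bounded number of chained local problems and a bounded number of common vectors give any exponent above one. The exact exponent for $m\ge2$, lower bounds for randomized methods, and the effect of inexact averaging remain open.

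## Appendix

### Proof of Theorem 1(a) (Upper Bound at Depth One)

Let $w=(y,r)$ be the stacked response in round $k$ of (7). By (5), the vector $\big((y_{(k)}-y)/c,\ -\lambda_{(k)}-cr\big)$ belongs to $\partial F(w)$. Since $\bar r^\star=0$,

$$
F(w)-F(w^\star)\le\tfrac1c\langle y_{(k)}-y,\,y-y^\star\rangle-\lambda_{(k)}^\top\bar r-c\langle r,\,r-r^\star\rangle.
$$

The first term on the right is at most

$$
\tfrac1{2c}\big(\|y_{(k)}-y^\star\|^2-\|y_{(k+1)}-y^\star\|^2\big)-\tfrac1c\|y-\bar y\|^2.
$$

Since $2\langle r,r-r^\star\rangle\ge\|\bar r\|^2-\|r^\star\|^2$, the other two terms sum to at most

$$
\tfrac1{2c}\big(\|\lambda_{(k)}\|^2-\|\lambda_{(k+1)}\|^2\big)+\tfrac c2\|r^\star\|^2.
$$

Let $\hat w$ be the time average of the responses. The vector $\lambda_{(T)}/(cT)$ is the mean of its $r$-components. Averaging over $k$, and using convexity and $c=T^{-1/2}$, we obtain

$$
F(\hat w)-F(w^\star)+\frac{\sqrt T}2\|Q\hat w\|^2\le\frac{D^2}{2\sqrt T}.
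$$

Together with (4), this yields $\|Q\hat w\|\le(1+\sqrt2)D/\sqrt T$, and hence (3) with $\varepsilon=3/\sqrt T$. □

### Proof of Theorem 1(b) (Lower Bound at Depth One)

We use the instance (14). It suffices to treat $D=2\sqrt H$. Indeed, replacing $F_i$ by $t^2F_i(\cdot/t)$ scales signals, responses and $z^\star$ by $t$, and preserves (3).

*Step 1: a primal-dual solution.* Let $e=e_1+\dots+e_H$ and set

$$
w_\sigma^\star=(e,\,-18\gamma\sigma e_0),\qquad v_\sigma^\star=(-18\gamma\sigma e_0,\,e).
$$

The corresponding stacked vectors lie in $\mathcal W$ and $\mathcal W^\perp$, and $\|z^\star\|^2=4H$. We have $\psi(H-k)\ge1$ for $k<H$, so choosing $x'=(H,0)$ in (14) gives

$$
F_\sigma(y,r)\ge\gamma\,(1-e_H^\top y)+v_\sigma^{\star\top}(y,r).\tag{A.1}
$$

Choosing $x=(H,0)$ gives $F_\sigma(w_\sigma^\star)\le\max_{k'}\gamma\psi(k'-H)=0$. Moreover $v_\sigma^{\star\top}w_\sigma^\star=0$, and $e_H^\top y\le1$ on the domain of $F_\sigma$. Thus $F_\sigma(w_\sigma^\star)=0$ and $v_\sigma^\star\in\partial F_\sigma(w_\sigma^\star)$, which verifies Assumption 2.

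Suppose that an $\varepsilon$-solution has $e_H^\top y_i=0$ for all $i$. Averaging (A.1) gives $\varepsilon D^2\ge\gamma-\varepsilon D^2$, and therefore

$$
\varepsilon\ge\frac{\gamma}{8H}=\frac1{144\sqrt H}\ge\frac1{288\sqrt T}.\tag{A.2}
$$

*Step 2: responses as equilibria.* Given $(g,\rho,c)$, let $(x,x')$ be a saddle point, over mixed strategies, of the continuous convex-concave function

$$
\Gamma(x,x')=L(x,x')+\frac\rho2\|E_\sigma x-g^y/\rho\|^2-\frac1{2c}\|E_\sigma x'-g^r\|^2.
$$

Then the response is

$$
(y,r)=\big(E_\sigma x,\ (g^r-E_\sigma x')/c\big).\tag{A.3}
$$

To see this, substitute (14) into (5). For fixed $x'$, the pair $(x,r)$ minimizes the resulting expression. For fixed $(x,r)$, that expression is, up to a constant, the linearization of $\Gamma(x,\cdot)$ at $x'$, and so it is maximized at $x'$.

Assume from now on that, for some $J$, both $g^y$ and $g^r$ are orthogonal to $e_0$ and to all $e_j$ with $j>J$. Up to a constant, $\Gamma$ then depends only on $\rho$, $c$ and the components of $g^y,g^r$ along $e_1,\dots,e_J$. In particular, the same saddle point serves both signs $\sigma$.

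*Step 3: a response advances at most three levels.* Write $t_j=t_j(x)$ and $t_j'=t_j(x')$, with $t_0=t_0'=1$. Every action in the support of $x$ minimizes the marginal cost

$$
C(j,o)=L\big((j,o),x'\big)+\sum_{l=1}^j(\rho t_l-e_l^\top g^y)+o\,\rho\,O(x).
$$

By antisymmetry, $x'$ satisfies the same condition with the players exchanged and $(\rho,g^y)$ replaced by $(1/c,g^r/c)$. Each conclusion below therefore holds for both players.

No supported action above level $J$ opts out. If $(j,1)$ were supported with $j>J$, then $t_{J+1}>0$ and $C(J,1)<C(j,1)$.

Next we show that

$$
t_j\le t_{j-1}'/2,\qquad t_j'\le t_{j-1}/2\qquad\text{for all }j>J.\tag{A.4}
$$

Suppose that $t_j>0$, and choose a supported action $(l,0)$ with $l\ge j$. Since $|\psi|\le3$,

$$
0\ge C(l,0)-C(J,1)\ge-6\gamma+18\gamma-\rho,
$$

so $\rho\ge12\gamma$. Let $k'$ be the random rank under $x'$. From $C(l,0)\le C(j-1,0)$ we get

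$$
\rho t_j\le\gamma\,\mathbb E\big[\psi(l-k')-\psi(j-1-k')\big].\tag{A.5}
$$

The bracket is nonpositive when $k'<j-1$, because $\psi$ is nonincreasing on the positive integers. Otherwise it is at most $6$. Hence $\rho t_j\le6\gamma t_{j-1}'$, which proves (A.4).

Finally, suppose that $(j,0)$ is supported with $j\ge J+4$, and apply (A.5) with $l=j$. The bracket equals $0$ for $k'\le j-4$, equals $-1$ for $k'\in\{j-3,j-2\}$, and is at most $3$ for $k'\ge j-1$. Rank and level coincide on supported actions above $J$. Therefore

$$
0<\rho t_j\le\gamma\,(4t_{j-1}'-t_{j-3}').
$$

But (A.4) gives $t_{j-1}'\le t_{j-2}/2\le t_{j-3}'/4$, a contradiction. Both strategies are thus supported on levels at most $J+3$.

*Step 4: the resisting oracle.* We choose the vectors $e_j$ while the method runs. Before round $k$, the vectors $e_1,\dots,e_{3(k-1)}$ have been fixed. After the signals of round $k$ are announced, choose three more orthonormal vectors $e_{3k-2},e_{3k-1},e_{3k}$. Take them orthogonal to the earlier ones and to both components of every signal issued so far.

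For each signal, compute a saddle point of $\Gamma$ with $J=3(k-1)$, and report the average

$$
\Big(\sum_{j=1}^{3k}t_je_j,\ \ \frac1c\Big(g^r-\sum_{j=1}^{3k}t_j'e_j\Big)\Big).
$$

After round $T$, choose $e_H$ and $e_0$ orthonormal and orthogonal to all earlier vectors and signals. These choices are possible because $n\ge H+1+2sT$.

By Steps 2 and 3, the reported averages are the true ones for the resulting instance, since the $e_0$-components in (A.3) cancel. Every response has $e_H^\top y_i=0$, and so does every linear combination of responses. The claim follows from (A.2). □

**Remark 2** (Compact local sets)**.** *The lower bound persists if the constraint $\|r\|\le D$ is added to (14), which makes the local sets compact as in [2]. Step 1 is unchanged. The constrained response is (A.3) with $c$ replaced by the smallest $c'\ge c$ for which $\|r\|\le D$. This value is the same for both signs and does not depend on the vectors yet to be chosen, so Steps 3 and 4 still apply.* □

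### Proof of Theorem 2 (Complexity at Depth $m$)

We first prove four lemmas. Throughout, $\delta=\|z-z^\star\|$.

**Lemma 1** (Progress)**.** *For every block $B$ and every $\tau\in[0,\beta]$,*

$$
\|z-\tau a-z^\star\|^2\le\delta^2+2\max\{\Delta(B;z),0\}.
$$

*In particular, $\Delta(B;z)\le\delta^2/2$ implies $\beta\|a\|\le(1+\sqrt2)\delta$.*

*Proof.* We have $F(w^\star)+F^*(v^\star)=\langle w^\star,v^\star\rangle=0$. The subgradient inequalities at $w^\star$ and $v^\star$ then give

$$
F(w)+F^*(v)\ge\langle v^\star,w\rangle+\langle w^\star,v\rangle=\langle z^\star,a\rangle.
$$

Substituting into (8) yields $2\Delta(B;z)\ge\|z-\beta a-z^\star\|^2-\delta^2$. This is the case $\tau=\beta$, and convexity in $\tau$ gives the other cases. The last claim follows from the triangle inequality. □

**Lemma 2** (Start)**.** *The block returned by Start$(z)$ has defect at most $\eta\delta^2$ at $z$.*

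*Proof.* Put $Y_i=(y_i,\mu_i)$ and $U_i=(u_i,r_i)$. Equation (9) says that $v_i\in\partial F_i(w_i)$ and $Y_i+U_i/M=\omega_i$. For two inputs $\omega_i,\omega_i'$, monotonicity of $\partial F_i$ gives $(Y_i-Y_i')^\top(U_i-U_i')\ge0$. Hence

$$
\|Y_i-Y_i'\|^2+M^{-2}\|U_i-U_i'\|^2\le\|\omega_i-\omega_i'\|^2.\tag{A.6}
$$

The map $\mathcal T$ defined by (10) is therefore a contraction with factor $1-M^{-2}$.

By (2), $\zeta_i=\bar Y+U_i-\bar U$ and $a_i=\bar U+Y_i-\bar Y$. Since $\bar U=M(\xi-\bar Y)$, we find

$$
\zeta_i+Ma_i-z_i=\bar Y+M\bar U-\bar z=M^2(\xi-\mathcal T\xi).
$$

Also $F(w)+F^*(v)=\langle w,v\rangle=\langle a,\zeta\rangle$. As $\nu\ge1$, it follows that

$$
\Delta\le\tfrac12\|\zeta+Ma-z\|^2=\tfrac12M^4\|\xi-\mathcal T\xi\|^2.\tag{A.7}
$$

The pair $(w^\star,v^\star)$ corresponds to the inputs $\omega_i^\star=\bar z^\star+(z_i^\star-\bar z^\star)/M$ and has $\bar U^\star=0$. At the initial point $\xi=\bar z$ we have $\|\omega-\omega^\star\|\le\delta$. Thus (A.6) gives $\|\xi-\mathcal T\xi\|\le\|\bar U\|/M\le\delta$. Each update multiplies this residual by at most $1-M^{-2}$, and the claim follows from (A.7). □

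**Lemma 3** (Merging)**.** *Let $B=(w,v,\beta)$ and $B'=(w',v',\beta')$ be blocks with $\beta\ge\beta'$. Set $\tau=\beta-\beta'/\nu$, $z'=z-\tau a$ and $\beta^+=\tau+\beta'$. Let $B^+$ be the block of length $\beta^+$ with*

$$
(w^+,v^+)=\big(\tau(w,v)+\beta'(w',v')\big)/\beta^+.
$$

*Then $\Delta(B^+;z)\le\frac\tau\beta\Delta(B;z)+\Delta(B';z')$.*

*Proof.* We have $\beta^+a^+=\tau a+\beta'a'$. Expand $\|\beta^+a^+\|^2$ and apply convexity to the other terms of (8). The cross term $\tau\beta'\langle a,a'\rangle$ turns $z$ into $z'$ in the second bracket below:

$$
\begin{aligned}
\Delta(B^+;z)\le{}&\tau\big[F(w)+F^*(v)-\langle a,z\rangle\big]+\frac{\tau^2}2\|a\|^2+\frac{\tau}{2\nu\beta^+}\|\zeta-z\|^2\\
&+\beta'\big[F(w')+F^*(v')-\langle a',z'\rangle\big]+\frac{\beta'^2}2\|a'\|^2+\frac{\beta'}{2\nu\beta^+}\|\zeta'-z\|^2.
\end{aligned}
$$

Since $\zeta'-z=(\zeta'-z')-\tau a$, convexity of the squared norm gives

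$$
\frac{\beta'}{\beta^+}\|\zeta'-z\|^2\le\|\zeta'-z'\|^2+\tau\beta'\|a\|^2.
$$

The total coefficient of $\|a\|^2/2$ becomes $\tau^2+\tau\beta'/\nu=\tau\beta$. Finally $\beta^+\ge\beta$, so the coefficient of $\|\zeta-z\|^2$ is at most $\tau/(2\nu\beta)$. Comparison with (8) proves the claim. □

**Lemma 4** (Rebuilding)**.** *Let $B^+=(w^+,v^+,\beta)$ satisfy $\Delta(B^+;z)\le\delta^2/2$, and let $(\hat y,\hat\mu)=(\bar y^+,\bar\mu^+)$. Then Rebuild$(z,\beta,\hat y,\hat\mu)$ returns a block whose defect at $z$ is at most $\Delta(B^+;z)+\eta\delta^2$.*

*Proof.* Use the identity $\|Pw-Pz\|^2=\|w-Pz\|^2-\|Qw\|^2$ and its analogue for $v$. For every block of length $\beta$ they give

$$
\frac\Delta\beta=F(w)+F^*(v)-\langle w,Qz\rangle-\langle v,Pz\rangle+\frac{\|w-Pz\|^2+\|v-Qz\|^2}{2\alpha}+\frac\kappa2\|a\|^2,
$$

where $\kappa>0$ and

$$
\|a\|^2=\|y-\bar y\|^2+\|\mu-\bar\mu\|^2+\|(\bar r,\bar u)\|^2.
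$$

Replace $\bar y$ and $\bar\mu$ in the last expression by $\hat y$ and $\hat\mu$. This gives an upper bound $\Phi(w,v)$ on $\Delta/\beta$, with equality at $B^+$. It has the form

$$
\Phi(w,v)=\Psi(w,v)+\frac\kappa2\|(\bar r,\bar u)\|^2,
$$

where $\Psi$ is separable across agents and $(1/\alpha)$-strongly convex. Define

$$
h(\pi)=\min_{w,v}\big\{\Psi(w,v)+\pi^\top(\bar r,\bar u)\big\}-\frac{\|\pi\|^2}{2\kappa}.
$$

The minimizer is exactly (11), and $\nabla h=G$. The function $-h$ is $(1/\kappa)$-strongly convex, and its gradient has Lipschitz constant $\alpha+1/\kappa=\chi/\kappa$.

Let $B(\pi)$ be the block defined by (11). Young's inequality gives $h(\pi)\le\min\Phi\le\Delta(B^+;z)/\beta$. Completing the square gives $\Phi(w(\lambda),v(\theta))=h(\pi)+\frac\kappa2\|G(\pi)\|^2$. Therefore

$$
\Delta(B(\pi);z)\le\Delta(B^+;z)+\frac{\beta\kappa}2\|G(\pi)\|^2.\tag{A.8}
$$

At the maximizer $\pi^\sharp$ of $h$ we have $G(\pi^\sharp)=0$, that is, $\pi^\sharp=\kappa(\bar r,\bar u)$. By (A.8), Lemma 1 applies to $B(\pi^\sharp)$, and it yields

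$$
\|\pi^\sharp\|^2\le6\kappa^2\delta^2/\beta^2.
$$

Iteration (12) is the accelerated gradient method for $-h$. For a strongly convex function with $L_0$-Lipschitz gradient and condition number $\chi$, its objective gap after $K$ steps is at most $L_0e^{-K/\sqrt\chi}\|\pi_0-\pi^\sharp\|^2$ [20, Sec. 2.2.1]. The squared gradient norm is at most $2L_0$ times this gap. With $L_0=\chi/\kappa$ and $\kappa\le\beta$, we obtain

$$
\frac{\beta\kappa}2\|G(\pi_K)\|^2\le6\,\frac\kappa\beta\,\chi^2e^{-K/\sqrt\chi}\delta^2\le\eta\delta^2.
$$

Substitution into (A.8) completes the proof. □

We can now prove the theorem.

*Defect.* Let $\eta_\ell=(3M)^{\ell-1}\eta$, so that $\eta_\ell\le1/2$ for $\ell\le m$. We show by induction that, for every center $z$, Solve$(\ell,z)$ returns a block of length $\beta_\ell$ and defect at most $\eta_\ell\delta^2$. Lemma 2 covers $\ell=1$.

Let $\ell\ge2$. We claim that, once $j$ recursive calls have been processed, the current block has defect at most $3j\eta_{\ell-1}\delta^2$. This holds for $j=1$. Suppose that it holds for some $j<M$. By Lemma 1, the next center satisfies $\|z'-z^\star\|^2\le2\delta^2$, so the next call returns a block of defect at most $2\eta_{\ell-1}\delta^2$ at $z'$. By Lemma 3, the merged block has defect at most

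$$
(3j+2)\eta_{\ell-1}\delta^2\le\delta^2/2.
$$

Lemma 4 adds at most $\eta\delta^2\le\eta_{\ell-1}\delta^2$, which proves the claim for $j+1$. Each merge increases the length by $(1-1/\nu)\beta_{\ell-1}$. Taking $j=M$ completes the induction.

*Accuracy.* The final block has center $0$, defect at most $\|z^\star\|^2/2$, and length

$$
\beta=\beta_m\ge M^m(1-1/\nu)^{m-1}\ge M^m/\mathrm e.
$$

Lemma 1 gives $\|Qw\|\le\|a\|\le(1+\sqrt2)D/\beta\le7DM^{-m}$. The required lower bound on the cost follows from (4). For the upper bound, note that

$$
F^*(v)\ge\langle w^\star,v\rangle-F(w^\star)\ge-D\|a\|-F(w^\star).
$$

Substituting into (8) gives

$$
\beta\big(F(w)-F(w^\star)\big)\le\tfrac12D^2+D\beta\|a\|-\tfrac12\beta^2\|a\|^2\le D^2.
$$

Hence $w$ is a $7M^{-m}$-solution.

*Depth and memory.* Each recursive call adds at most one record to the description of its center. A call at level $\ell$ therefore has a center described by at most $m-\ell$ records. Replaying them takes one stage each, and evaluating (9) or (11) takes one more. The depth is thus at most $m$, and by (6) each stage uses at most two responses.

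Only the means of $(w',v')$ are used in Algorithm 1. The record returned by Rebuild refers to the center $z$ alone, so the previous record of that level can be discarded. Each of the at most $m$ active levels therefore holds $O(1)$ vectors and scalars.

*Rounds.* The lengths at level $\ell$ are at most $M^\ell$, and all the logarithms in Start and Rebuild are $O(m\log M)$. The number $C_\ell$ of rounds used by a call at level $\ell$ satisfies

$$
C_1=O(mM^2\log M),\qquad C_\ell\le MC_{\ell-1}+O\big(m^{3/2}M^{\ell+1}\log M\big).
$$

It follows that $C_m=O(m^{5/2}M^{m+1}\log M)$. Parts (a) and (b) follow by substituting the stated values of $M$ and $m$. □
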